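# Abs-Smooth Frank-Wolfe Method on High-Dimensional Simplices and Boxes: Exact Minimax Risk under a Curvature Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a convex abs-smooth function with curvature constant at most $\mathcal C$ can be minimized using $T$ abs-linearizations taken at feasible points. On simplices, boxes, $\ell_1$-balls, spectrahedra and nuclear norm balls, the minimax risk tends to $2\mathcal C\beta_T\sim4\mathcal C/T$ as the dimension grows, where $\beta_0=1$ and $\beta_{t+1}=\beta_t-\beta_t^2/2$. The Abs-Smooth Frank-Wolfe method with step-sizes $\beta_t$ attains this value. The lower bound holds up to a factor $1-\delta$ in dimension polynomial in $T/\delta$, and it covers randomized methods with unlimited computation. For maxima of smooth convex functions in their standard representation, the limit is $\mathcal C\beta_T$. Abs-smooth problems on high-dimensional simplices therefore cannot be accelerated, although smooth problems with the same curvature bound can. We also obtain the sharp dependence of the method on inexact inner solves and, on a product of two simplices, the sharp error floor when only the piecewise linear models are convex.

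## 1 Introduction

Conditional gradient methods solve constrained problems by repeatedly minimizing a simple model of the objective. We consider

$$\min_{x\in C}f(x),$$

where $C\subseteq\mathbb R^N$ is compact and convex and $f$ is abs-smooth, that is, composed of smooth functions and absolute values. Such a function comes with a piecewise linear model at every point [7]. The Abs-Smooth Frank-Wolfe algorithm (ASFW) of Kreimeier, Pokutta, Walther and Woodstock [11] minimizes this model over a contracted copy of $C$.

Tadinada, Pokutta and Walther [14] measure the model error by a curvature constant $\mathcal C_f$. For convex $f$, they prove that $T$ iterations of ASFW or its heavy ball variant give error at most $4\mathcal C_f(1+\epsilon)/(T+1)$, where $\epsilon$ measures the inexactness of the inner solves. If only the models are convex, their bound for ASFW is $\mathcal C_f/2+2\mathcal C_f(1+2\epsilon)/(T+1)$.

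These estimates appear to leave room for improvement. The constant $4$ is twice the classical one for smooth functions [10]. An abs-linearization can carry far more information than a gradient, and may describe the whole objective. Moreover, the usual $\Omega(1/T)$ bounds for Frank-Wolfe methods [10, 12] count linear minimizations. They do not apply to ASFW, whose sub-problem can return a dense point.

The closest applicable lower bounds come from smooth optimization. Guzmán and Nemirovski [8] prove a bound of order $1/(T\ln n)$ on the $n$-dimensional box, and Diakonikolas and Guzmán [3] treat randomized and parallel methods. On the simplex, smooth instances cannot give more than order $\ln n/T^2$, because accelerated methods attain that rate [13].

Several related results concern other classes or oracles. Drori [5] found the exact minimax risk of smooth unconstrained Euclidean minimization. Carmon et al. [2] prove lower bounds for oracles that reveal the objective on a ball. Aguirre and Ostrovskii [1] exclude acceleration under smoothness relative to the entropy, which does not imply a finite curvature constant. On the algorithmic side, He, Mo and Wang [9] improve the classical Frank-Wolfe constant under a stronger curvature assumption. For maxima of smooth convex functions, ASFW is the contracting method of Doikov and Nesterov [4]. Acceleration is possible for that class in terms of the Lipschitz constants of the individual gradients [4, 15].

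We show that, in terms of the curvature constant of [14], ASFW with suitable step-sizes is optimal among all methods that request abs-linearizations at feasible points. This holds for every $T$, including the constant, on the domains listed in the abstract as their dimension grows. As in [14], the representation of $f$ is part of the instance. For $\mathcal C_f\le\mathcal C$ the results are as follows, with $\beta_T\sim2/T$.

| Setting | Bound from [14] | Sharp value in high dimension |
|---|---|---|
| Convex $f$, all methods | $\frac{4\mathcal C}{T+1}$ | $2\mathcal C\beta_T$ |
| Maxima of smooth convex functions, all methods | $\frac{4\mathcal C}{T+1}$ | $\mathcal C\beta_T$ |
| Convex $f$, inexact ASFW with the best step-sizes | $\frac{4(1+\epsilon)\mathcal C}{T+1}$ | $(2+\epsilon)\mathcal C\beta_T$ |
| Convex models, all methods, product of two simplices | $\frac{\mathcal C}2+\frac{2\mathcal C}{T+1}$ | $\frac{\mathcal C}2+\mathcal C\beta_T$ |

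The required dimension is polynomial in $T$. On the simplex we therefore obtain a separation in rate: smooth convex functions admit error $\mathcal O(\mathcal C\ln T/T^2)$, whereas maxima of such functions force $\Omega(\mathcal C/T)$.

Our instances follow the established scheme, going back to Nemirovski, of a maximum of random affine pieces that are discovered one per round; see [3, 8]. The new task is to construct a representation whose *global* piecewise linear models conceal the undiscovered pieces, while meeting the curvature bound with no loss in the constant.

Section 2 recalls abs-smooth functions. Section 3 proves the upper bounds, constructs the instances and derives the lower bounds. Section 4 treats the standard domains and the comparison with smooth functions.

## 2 Abs-smooth functions

**Definition 2.1 (Abs-smooth form [7, 14]).** An abs-smooth function on $\mathbb R^N$ is given by a recursion

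$$z_i=F_i(x,z_1,\dots,z_{i-1},|z_1|,\dots,|z_{i-1}|)\quad(1\le i\le s),\qquad f(x)=\varphi(x,z),$$

with continuously differentiable $F_i$ and $\varphi$. Its *piecewise linearization* $f_{PL,x}$ is obtained by replacing each $F_i$ and $\varphi$ by its first-order Taylor polynomial at the arguments generated by $x$. The absolute values are kept. The *abs-linearization* is $\Delta f(x;y-x)=f_{PL,x}(y)-f(x)$.

We always evaluate maxima successively through $\max(a,b)=(a+b+|a-b|)/2$, and call this the *standard representation*. Three rules follow from the definition. A smooth elemental is replaced by its tangent. Piecewise linearization commutes with maxima and linear combinations. Finally, for smooth $\theta$ and abs-smooth $e$,

$$(\theta e)_{PL,x}(y)=\theta(x)\,e_{PL,x}(y)+e(x)\,\nabla\theta(x)^T(y-x).\tag{1}$$

**Definition 2.2 (Curvature constant [14]).** The curvature constant $\mathcal C_f$ is the least number such that

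$$|f(y)-f_{PL,x}(y)|\le\frac{\alpha^2}2\,\mathcal C_f$$

whenever $x,v\in C$, $\alpha\in(0,1]$ and $y=x+\alpha(v-x)$.

**Definition 2.3 (Problem classes).** Fix $\mathcal C>0$. Among the abs-smooth functions with $\mathcal C_f\le\mathcal C$, let

- $\mathcal F_{\rm cvx}$ consist of those that are convex on $C$;
- $\mathcal F_{\max}$ consist of the maxima of finitely many convex $C^\infty$ functions in the standard representation;
- $\mathcal F_{\rm pl}$ consist of those for which $f_{PL,x}$ is convex on $C$ for every $x\in C$.

We write $h(x)=f(x)-\min_Cf$ for the primal gap.

## 3 The Abs-Smooth Frank-Wolfe algorithm and its optimality

We first sharpen the upper bounds. We then prove the lemmas describing the hard instances and derive the matching lower bounds.

### 3.1 The algorithm and its competitors

Given $x_0\in C$, step-sizes $\alpha_t\in(0,1]$ and $\epsilon\ge0$, *relaxed ASFW* sets $x_{t+1}=x_t+\alpha_t(v_t-x_t)$, where $v_t\in C$ satisfies

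$$\Delta f(x_t;\alpha_t(v_t-x_t))\le\min_{v\in C}\Delta f(x_t;\alpha_t(v-x_t))+\tfrac12\epsilon\alpha_t^2\mathcal C.\tag{2}$$

We use the open loop rule of Dunn and Harshbarger [6],

$$\beta_0=1,\qquad\beta_{t+1}=\beta_t-\tfrac12\beta_t^2=\min_{\alpha}\left\{(1-\alpha)\beta_t+\tfrac12\alpha^2\right\}.\tag{3}$$

The minimum is attained at $\alpha=\beta_t$. Since $1/\beta_{t+1}-1/\beta_t=1/(2-\beta_t)\in[1/2,1]$, we have $1/(t+1)\le\beta_t\le2/(t+2)$. This in turn gives $1/(2-\beta_t)\le\frac12+\frac1{2(t+1)}$. With $H_t=\sum_{i=1}^t1/i$, it follows that

$$\frac2{t+2+H_t}\le\beta_t\le\frac2{t+2}.\tag{4}$$

The next lemma is the usual Frank-Wolfe induction applied to the estimates in [14].

**Lemma 3.1 (Upper bounds).** For $\alpha_t=\beta_t$ and $T\ge1$, relaxed ASFW satisfies

$$h(x_T)\le\begin{cases}(2+\epsilon)\,\mathcal C\beta_T,&f\in\mathcal F_{\rm cvx},\\(1+\epsilon)\,\mathcal C\beta_T,&f\in\mathcal F_{\max},\\\mathcal C/2+(1+\epsilon)\,\mathcal C\beta_T,&f\in\mathcal F_{\rm pl}.\end{cases}$$

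*Proof.* Let $x^*$ be a minimizer, $\alpha=\alpha_t$ and $y=x_t+\alpha(x^*-x_t)$. The curvature bound and (2) give

$$f(x_{t+1})\le f_{PL,x_t}(y)+\tfrac12(1+\epsilon)\mathcal C\alpha^2.$$

We bound the excess of $f_{PL,x_t}(y)$ over $(1-\alpha)f(x_t)+\alpha f(x^*)$. In $\mathcal F_{\rm cvx}$ it is at most $\mathcal C\alpha^2/2$, by the curvature bound and convexity of $f$. In $\mathcal F_{\max}$ it is at most zero, because a maximum of tangents lies below $f$. In $\mathcal F_{\rm pl}$ it is at most $\alpha\mathcal C/2$, by convexity of the model and $f_{PL,x_t}(x^*)\le f(x^*)+\mathcal C/2$.

Put $d_t=h(x_t)$ in the first two cases and $d_t=h(x_t)-\mathcal C/2$ in the third. Then

$$d_{t+1}\le(1-\beta_t)d_t+\tfrac12\kappa\beta_t^2,$$

with $\kappa=(2+\epsilon)\mathcal C$ in the first case and $\kappa=(1+\epsilon)\mathcal C$ otherwise. As $\beta_0=1$, we get $d_1\le\kappa\beta_1$. Induction using (3) gives $d_T\le\kappa\beta_T$. ∎

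**Definition 3.2 (Methods).** A deterministic *$(T,Q)$-method* works in $T$ rounds and then outputs a point $\hat x\in C$. In each round it queries up to $Q$ points of $C$. For each query $x$ it receives $f(x)$, $z(x)$, and all first derivatives of $F$ and $\varphi$ at the arguments generated by $x$. Queries and output are arbitrary functions of the answers from earlier rounds. A randomized method is a random choice of a deterministic one.

Each answer determines $f_{PL,x}$ on all of $\mathbb R^N$. In particular, $T$ iterations of vanilla or heavy ball ASFW form a $(T,1)$-method, for any step-sizes and weights.

The lower bounds use the following property of the domain.

**Definition 3.3 (Balanced coordinates).** The set $C$ has *$n$ balanced coordinates* if there are affine functions $\lambda_1,\dots,\lambda_n$ such that:

1. On $C$, every $\lambda_j$ is nonnegative and $\bar\lambda:=\frac1n\sum_j\lambda_j\ge1$.
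2. For every $J\subseteq\{1,\dots,n\}$ with $p:=|J|/n\le1/2$, some $x_J\in C$ satisfies $\lambda_j(x_J)\le p$ for $j\in J$ and $\lambda_j(x_J)\le1+2p$ for all $j$.

For the probability simplex $\Delta_n$, take $\lambda_j(x)=nx_j$ and let $x_J$ be uniform outside $J$. Further domains are treated in Section 4.

### 3.2 Hard instances

Fix integers $T,Q\ge1$ and $\delta\in(0,1)$, and set

$$R=T+1,\quad\zeta=\frac\delta{20R},\quad\eta=\frac\zeta{24R},\quad m=\left\lceil\frac2{\eta^2\zeta^2}\ln\frac{4QR^2}\delta\right\rceil,\quad n_0=\left\lceil\frac{Rm}\eta\right\rceil.\tag{5}$$

Thus $n_0=\mathcal O\big(T^9\delta^{-5}\ln(2QT/\delta)\big)$; the exponents are not optimized. Assume that $C$ has $n\ge n_0$ balanced coordinates.

For $0\le k\le T$, define the levels

$$\ell_k=q^k\beta_k,\qquad\bar\ell_k=(1+3\eta)\ell_k,\qquad\text{where }q=\frac{1-2\zeta}{1+3\eta}\ge1-3\zeta,$$

and put $\bar\ell_{T+1}=0$. Since $\beta_k\ge1/R$, we have

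$$1\ge\ell_k\ge(1-3\zeta T)\beta_T\ge\frac1{2R},\qquad\ell_k-\ell_{k+1}\ge\frac{\ell_k}{2R}\quad(k<T).\tag{6}$$

Let $J_0,\dots,J_T$ be lists of $m$ indices each from $\{1,\dots,n\}$, with repetitions allowed. They will later be random. Define

$$u_k=\frac1m\sum_{j\in J_k}\lambda_j,\qquad\Lambda=\max_j\lambda_j,\qquad P=\frac3\eta(\Lambda-1-2\eta),$$

$$U_k=\max\{\zeta\Lambda,u_0,\dots,u_k\},\qquad B_k=\max\{P,\zeta\Lambda,\ell_0u_0,\dots,\ell_ku_k\}.$$

The objective is $f=B_T$. On $C$ we have $0\le u_k\le\Lambda$. Writing $P=3+\frac3\eta(\Lambda-1-3\eta)$ shows that

$$P\ge\Lambda+\frac{\Lambda-1-3\eta}\zeta\qquad\text{whenever }\Lambda\ge1+3\eta.\tag{7}$$

The idea is that an undiscovered $u_k$ is at least about $1$ at any useful query point. Being nonnegative on $C$, it keeps a fraction $1-\alpha$ of its value on the contracted set. The penalty $P$ prevents later pieces from mattering much above their own levels. By (3), a model that omits those pieces then errs by at most $\alpha^2/2$.

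**Lemma 3.4 (Envelopes).** Let $0\le k\le T$ and $\bar B_k=\max\{B_k,\bar\ell_{k+1}\}$. Then $B_k\le f\le\bar B_k$ on $C$. Suppose further that $x\in C$, and that $k=T$ or $U_k(x)\ge1-2\zeta$. Then

$$\bar B_k(y)-B_k(y)\le\frac{\alpha^2}2\qquad\text{for }y=x+\alpha(v-x),\ v\in C,\ \alpha\in[0,1].$$

*Proof.* Let $i>k$. Where $\Lambda\le1+3\eta$, we have $\ell_iu_i\le\bar\ell_{k+1}$. Elsewhere $\ell_iu_i\le\Lambda\le P$ by (7). This proves the first assertion.

The second is immediate for $k=T$, since $B_T\ge0$ on $C$. Let $k<T$. The function $U_k$ is a maximum of affine functions that are nonnegative on $C$, so $U_k(y)\ge(1-\alpha)U_k(x)$. Hence

$$B_k(y)\ge\ell_kU_k(y)\ge(1-\alpha)(1-2\zeta)\ell_k.$$

By (3),

$$\bar\ell_{k+1}=(1-2\zeta)q^k\beta_{k+1}\le(1-\alpha)(1-2\zeta)\ell_k+\frac{\alpha^2}2\le B_k(y)+\frac{\alpha^2}2.\qquad∎$$

Next we place each affine piece inside a smooth convex function that conceals it until it is needed. For any finite number of arguments, let

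$$S(a)=\mathbb E\max_i(a_i+\xi_i),$$

where the $\xi_i$ are independent and have a common even $C^\infty$ density supported in $[-\eta/2,\eta/2]$. This mollified maximum has two properties.

- **(S1)** It is convex and $C^\infty$, it satisfies $\max_ia_i\le S(a)\le\max_ia_i+\eta/2$, and it is the identity for a single argument.
- **(S2)** Arguments lying more than $\eta$ below $\max_ia_i$ can be deleted without changing $S$ near $a$.

The first follows from convolution and Jensen's inequality. The second holds because such arguments never attain the perturbed maximum.

Define the affine *screens*

$$r_i=\ell_i\left(u_i+\frac{u_i-1-3\eta}\zeta\right)-2\eta\quad(0\le i<T),\qquad r'_j=\frac3\eta\left(\lambda_j-\frac1\zeta\right)\quad(1\le j\le n),$$

and the convex $C^\infty$ functions

$$\psi_0=\ell_0u_0,\qquad\psi_k=S(\ell_ku_k,r_0,\dots,r_{k-1},r'_1,\dots,r'_n)\quad(1\le k\le T).$$

**Lemma 3.5 (Smooth pieces).** On $C$ we have $\ell_ku_k\le\psi_k\le f$. If $k\ge1$, $x\in C$ and $U_{k-1}(x)<1-\zeta$, then $\psi_k=\ell_ku_k$ near $x$.

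*Proof.* The case $k=0$ is clear, so let $k\ge1$. We first show that every screen is at most $f-2\eta$ on $C$. If $u_i\le1+3\eta$, then $r_i+2\eta\le\ell_iu_i$. Otherwise $r_i+2\eta\le P$, by $u_i\le\Lambda$ and (7). Also,

$$P-r'_j\ge\frac3\eta\left(\frac1\zeta-1-2\eta\right)\ge2\eta.$$

If all screens in $\psi_k$ lie more than $\eta$ below $\ell_ku_k$, then $\psi_k=\ell_ku_k\le f$ by (S2). Otherwise every argument of $S$ is at most $f-\eta$, so $\psi_k\le f$ by (S1). The inequality $\psi_k\ge\ell_ku_k$ also follows from (S1).

Finally, $U_{k-1}(x)<1-\zeta$ implies $r_i(x)<-2\eta$ for $i<k$ and $r'_j(x)<-3/\eta$ for all $j$. Since $u_k(x)\ge0$, property (S2) deletes all screens near $x$. ∎

Our first representation is the standard one of

$$f^{\rm I}=\max\Big\{\tfrac3\eta(\lambda_j-1-2\eta),\ \zeta\lambda_j\ \ (1\le j\le n),\ \ \psi_0,\dots,\psi_T\Big\},$$

evaluated in the displayed order. Let $b_k$ be the running maximum after $\psi_k$ has been included.

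**Lemma 3.6 (One-sided models).** We have $f^{\rm I}=f$ on $C$, and $\mathcal C_{f^{\rm I}}\le1$.

*Proof.* The equality follows from Lemma 3.5. Given $x\in C$, let $k$ be the least index with $U_k(x)\ge1-\zeta$, or $k=T$ if there is none. By Lemma 3.5, $\psi_i=\ell_iu_i$ near $x$ for all $i\le k$. Thus $f^{\rm I}_{PL,x}\ge B_k$. Convexity of the pieces gives $f^{\rm I}_{PL,x}\le f$ on $C$. Now apply Lemma 3.4. ∎

Definition 2.2 permits errors of either sign. We can therefore halve the curvature by placing the model midway between the two envelopes. Choose a $C^\infty$ function $\sigma:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1-2\zeta]$ and $0$ on $[1-\zeta,\infty)$. Set

$$\chi_{-1}=1,\qquad\chi_k=\prod_{j=1}^n\sigma(\zeta\lambda_j)\prod_{i=0}^k\sigma(u_i)\quad(0\le k<T),\qquad\chi_T=0.$$

The functions $\theta_k=\chi_{k-1}-\chi_k$, $0\le k\le T$, are smooth and nonnegative, and they sum to $1$. Define

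$$f^{\rm II}=\sum_{k=0}^T\theta_ke_k,\qquad e_k=\frac{b_k+\max\{b_k,\bar\ell_{k+1}\}}2.$$

**Lemma 3.7 (Two-sided models).** We have $f^{\rm II}=f$ on $C$, and $\mathcal C_{f^{\rm II}}\le1/2$. For every $x\in C$, the model $f^{\rm II}_{PL,x}$ is convex.

*Proof.* Fix $x\in C$ and an index $k$ with $\theta_k(x)>0$. From $\chi_{k-1}(x)>0$ we get $k=0$ or $U_{k-1}(x)<1-\zeta$. By Lemma 3.5, $\psi_i=\ell_iu_i$ near $x$ for all $i\le k$. The piecewise linearization of $e_k$ is therefore the convex function

$$E_k=\tfrac12(B_k+\bar B_k).$$

From $\chi_k(x)<1$ we get $k=T$ or $U_k(x)>1-2\zeta$. Lemma 3.4 then yields

$$|f(y)-E_k(y)|\le\frac{\alpha^2}4\qquad\text{for }y=x+\alpha(v-x),\ v\in C,\ \alpha\in[0,1].\tag{8}$$

Taking $\alpha=0$ gives $e_k(x)=f(x)$. Hence $f^{\rm II}(x)=f(x)$.

If instead $\theta_k(x)=0$, then $\nabla\theta_k(x)=0$, because $\theta_k\ge0$ on $\mathbb R^N$. Consequently,

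$$\sum_ke_k(x)\nabla\theta_k(x)=f(x)\sum_k\nabla\theta_k(x)=0.$$

Rule (1) now gives $f^{\rm II}_{PL,x}=\sum_k\theta_k(x)E_k$. This function is convex, and (8) gives the curvature bound. ∎

It remains to show that the representations conceal the later lists. Call $x\in C$ *$k$-typical* if

$$\Lambda(x)\ge2/\zeta\qquad\text{or}\qquad|u_i(x)-\bar\lambda(x)|\le\eta\ \text{ for all }k\le i\le T.$$

For $k<T$, the *$k$-truncation* of either representation is obtained by replacing every $\psi_i$ with $i>k$ by $S(r_0,\dots,r_k,r'_1,\dots,r'_n)$, and every $\chi_i$ with $i\ge k$ by zero. It depends only on $J_0,\dots,J_k$.

**Lemma 3.8 (Concealment).** At a $k$-typical point $x$ with $k<T$, each of $f^{\rm I}$ and $f^{\rm II}$ gives the same oracle answer as its $k$-truncation.

*Proof.* The recursions have the same structure, so it suffices to show that the replaced functions agree with their replacements near $x$.

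We have $\zeta\Lambda(x)\ge2$ or $u_k(x)\ge1-\eta>1-\zeta$. In both cases every $\chi_i$ with $i\ge k$ vanishes near $x$.

For the $\psi_i$ we use (S2). The arguments to be deleted are $\ell_iu_i$ and $r_i$ with $i>k$. If $\Lambda(x)\ge2/\zeta$, they are at most $(1+1/\zeta)\Lambda(x)$, whereas $\max_jr'_j(x)\ge3\Lambda(x)/(2\eta)$. The difference exceeds $\eta$.

Otherwise put $A=\bar\lambda(x)+(\bar\lambda(x)-1)/\zeta$, so that $A\ge\bar\lambda(x)\ge1$. By typicality, the arguments to be deleted are at most $\ell_{k+1}(A+\eta)$, and

$$r_k(x)\ge\ell_k(A-5\eta/\zeta)-2\eta.$$

By (5) and (6), the difference is at least

$$\ell_k\left(\frac1{2R}-\frac{6\eta}\zeta\right)-2\eta=\frac{\ell_k}{4R}-2\eta\ge\frac1{8R^2}-2\eta>\eta.\qquad∎$$

### 3.3 Lower bounds

**Theorem 3.9 (Minimax optimality of ASFW).** Let $T,Q\ge1$ and $\delta\in(0,1)$, and let $C$ have $n\ge n_0$ balanced coordinates, with $n_0$ as in (5). For every randomized $(T,Q)$-method:

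1. some $f\in\mathcal F_{\rm cvx}$ satisfies $\mathbb E\,h(\hat x)\ge(1-\delta)\,2\mathcal C\beta_T$;
2. some $f\in\mathcal F_{\max}$ satisfies $\mathbb E\,h(\hat x)\ge(1-\delta)\,\mathcal C\beta_T$.

Exact ASFW with $\alpha_t=\beta_t$, which uses $Q=1$, guarantees $2\mathcal C\beta_T$ and $\mathcal C\beta_T$ on these classes, respectively.

*Proof.* The last assertion is Lemma 3.1. By Lemmas 3.6 and 3.7, $2\mathcal Cf^{\rm II}\in\mathcal F_{\rm cvx}$ and $\mathcal Cf^{\rm I}\in\mathcal F_{\max}$ for every choice of the lists. After rescaling, it suffices to prove the bound $(1-\delta)\beta_T$ for each of $f^{\rm I}$ and $f^{\rm II}$. Draw all entries of the lists independently and uniformly, and first fix a deterministic method.

Consider an auxiliary run in which round $k\in\{0,\dots,T-1\}$ is answered by the $k$-truncation. Its queries in round $k$ depend only on $J_0,\dots,J_{k-1}$, and its output depends only on $J_0,\dots,J_{T-1}$. Regard the output as the single point of round $T$.

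Condition on $J_0,\dots,J_{k-1}$, and let $x$ be a point of round $k$ with $\Lambda(x)<2/\zeta$. For $i\ge k$, the value $u_i(x)$ is an average of $m$ independent variables in $[0,2/\zeta]$ with mean $\bar\lambda(x)$. Hoeffding's inequality gives

$$\Pr\big(|u_i(x)-\bar\lambda(x)|>\eta\big)\le2e^{-m\eta^2\zeta^2/2}\le\frac\delta{2QR^2}.$$

There are at most $QR$ points and $R$ indices $i$. With probability at least $1-\delta/2$, all points of round $k$ are therefore $k$-typical, for every $k$. On this event, Lemma 3.8 and induction over the rounds show that the true run equals the auxiliary run. Its output is $T$-typical, so

$$f(\hat x)\ge\max\{\zeta\Lambda(\hat x),\ell_Tu_T(\hat x)\}\ge(1-\eta)\ell_T.$$

Let $J$ be the set of all indices in the lists. Then $|J|/n\le Rm/n\le\eta$. At the point $x_J$ of Definition 3.3 we have $P\le0$, $\zeta\Lambda\le2\zeta$ and $u_i\le\eta$ for all $i$. Hence $\min_Cf\le2\zeta$. Using (6) and $\beta_T\ge1/R$, we obtain on the same event

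$$h(\hat x)\ge(1-3\zeta T-\eta-2\zeta R)\beta_T\ge(1-5\zeta R)\beta_T=(1-\delta/4)\beta_T.$$

Since $h\ge0$, the expected gap is at least $(1-\delta)\beta_T$. For a randomized method, average over its random choice as well. One of the finitely many choices of lists then satisfies the bound. ∎

**Remark 3.10.** By (4), the leading constant $4$ in the bounds of [14] for exact solves cannot be lowered, by heavy ball momentum or by any other use of the abs-linearizations. Higher derivatives of $F$ and $\varphi$ do not help, since the functions in Lemma 3.8 agree on a neighborhood. Parallel queries do not help either, even in numbers exponential in a small power of $n$, since $n_0$ is logarithmic in $Q$.

We next turn to inexact inner solves. Here the method learns about the model only through the returned points $v_t$.

**Corollary 3.11 (Inexact oracles).** Let $C$ be as in Theorem 3.9 with $Q=1$, and let $\epsilon\ge0$. Fix $x_0$ and any deterministic rule that chooses $\alpha_t$ from $v_0,\dots,v_{t-1}$, $x_0,\dots,x_t$ and $f(x_0),\dots,f(x_t)$. Then there are $f\in\mathcal F_{\rm cvx}$ and points $v_t$ satisfying (2) such that

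$$h(x_T)\ge(1-\delta)(2+\epsilon)\,\mathcal C\beta_T.$$

*Proof.* Put $\kappa=(2+\epsilon)\mathcal C$. Run exact ASFW with the given rule on $\kappa f^{\rm II}$, always choosing the minimizer $v_t$ of least norm. This is a deterministic $(T,1)$-method. By the proof of Theorem 3.9, its gap is at least $(1-\delta)\kappa\beta_T$ for some choice of lists.

Let $f^0$ be the standard representation of $B_T$ as a maximum of affine functions. Every piecewise linearization of $f^0$ equals $B_T$. The function

$$g=2\mathcal Cf^{\rm II}+\epsilon\mathcal Cf^0$$

agrees with $\kappa f^{\rm II}$ on $C$ and has $\mathcal C_g\le\mathcal C$. By Lemma 3.7, the models of $g$ and $\kappa f^{\rm II}$ at $x$ differ by at most $\epsilon\mathcal C\alpha^2/4$ on $x+\alpha(C-x)$. An exact minimizer for $\kappa f^{\rm II}$ thus satisfies (2) for $g$. The same iterates therefore form a run of relaxed ASFW on $g$. ∎

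Together with Lemma 3.1, this shows that the best leading constant for relaxed ASFW is $4+2\epsilon$. Finally, we consider objectives whose models alone are convex.

**Corollary 3.12 (The error floor).** Let $C=\Delta_n\times\Delta_n$ with $n\ge\max\{n_0,(TQ+1)/\delta^2\}$. For every randomized $(T,Q)$-method, some $f\in\mathcal F_{\rm pl}$ satisfies

$$\mathbb E\,h(\hat x)\ge(1-\delta)^3\left(\frac{\mathcal C}2+\mathcal C\beta_T\right).$$

*Proof.* Write points as $(x,x')$ and use the balanced coordinates of the first factor. The proof of Theorem 3.9 gives an instance $\mathcal Cf^{\rm I}(x)$ on which the expected gap is at least $(1-\delta)\mathcal C\beta_T$. Add to its output function $\varphi$ the continuously differentiable term

$$\nu_j(x')=-\frac{\mathcal C}2\,(x'_j-\delta)_+^2.$$

The resulting models are convex, since $\nu_j$ is replaced by its tangent. In a step of size $\alpha$, the coordinate $x'_j$ changes by at most $\alpha$. Thus $\nu_j$ minus its tangent lies in $[-\mathcal C\alpha^2/2,0]$, while $\mathcal Cf^{\rm I}$ minus its model lies in $[0,\mathcal C\alpha^2/2]$. The sum therefore belongs to $\mathcal F_{\rm pl}$.

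Fix a run on $\mathcal Cf^{\rm I}$ and choose $j$ uniformly. Each query, and the output, has at most $1/\delta$ coordinates of $x'$ exceeding $\delta$. With probability at least $1-(TQ+1)/(\delta n)\ge1-\delta$, all these points satisfy $x'_j\le\delta$. In that case adding $\nu_j$ changes neither the answers nor the value at the output, but it lowers the minimum by $(1-\delta)^2\mathcal C/2$. Averaging over the run and over $j$ proves the claim. ∎

As $\delta$ is arbitrary, both the floor and the decaying term in Lemma 3.1 are sharp for $\epsilon=0$.

## 4 Examples

Besides $\Delta_n$, each of the following sets has $n$ balanced coordinates.

**Boxes.** After an affine change of variables, $C=[0,1]^n$. Take $\lambda_j(x)=x_j+1-\frac1n\sum_ix_i$. These functions are nonnegative and have mean $1$. At the indicator vector of the complement of $J$, they equal $p$ on $J$ and $1+p$ elsewhere.

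**The $\ell_1$-ball.** On the unit ball in $\mathbb R^n$, take $\lambda_j(x)=n(1-\sum_{i\ne j}x_i)\ge0$. Then $\bar\lambda(x)=n-(n-1)\sum_ix_i\ge1$. On the facet $\Delta_n$ we have $\lambda_j=nx_j$, which supplies the points $x_J$.

**Matrix domains.** Balanced coordinates pull back along affine surjections. Taking the diagonal maps the $n\times n$ spectrahedron onto $\Delta_n$, and the unit nuclear norm ball onto the unit $\ell_1$-ball.

**Polytopes with a suitable face.** Suppose that a face of a polytope has $n$ balanced coordinates, for instance because it is a simplex with $n$ vertices. Choose an affine function that is nonnegative on the polytope and vanishes there exactly on this face. Add a large multiple of it to each $\lambda_j$, so that $\lambda_j\ge1$ at all vertices outside the face. Both conditions of Definition 3.3 then hold for the polytope.

### 4.1 Smooth versus abs-smooth problems on the simplex

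We use the following result of Nesterov [13, Theorem 2]. Let $f$ be convex with $L$-Lipschitz gradient on $C$ with respect to some norm. Let $d$ be continuous and $1$-strongly convex in that norm, with $\min_Cd=0$. Then $T$ gradients at points of $C$ suffice for error $4Ld(x^*)/(T(T+1))$.

**Corollary 4.1 (Separation).** For every $T\ge2$ there is $n=\mathcal O(T^9\ln T)$ such that the following holds on $\Delta_n$.

1. Some $(T,1)$-method has error at most $4\mathcal C\ln n/(T(T+1))=\mathcal O(\mathcal C\ln T/T^2)$ on all convex $C^2$ functions that are represented without absolute values and satisfy $\mathcal C_f\le\mathcal C$.
2. Every randomized $(T,1)$-method has expected error at least $\mathcal C/(2T+2)$ on some $f\in\mathcal F_{\max}$.

*Proof.* Take $n=n_0$ with $Q=1$ and $\delta=1/2$. The second assertion follows from Theorem 3.9 and $\beta_T\ge1/(T+1)$.

For the first, let $x\in\Delta_n$ and $V=\{w:\sum_jw_j=0\}$. By convexity, $\|w\|_x=(w^T\nabla^2f(x)w)^{1/2}$ is a seminorm on $V$. Letting $\alpha\to0$ in Definition 2.2 gives $\|\mathbf e_j-x\|_x^2\le\mathcal C$ for every vertex $\mathbf e_j$. Each $w\in V$ equals $\sum_jw_j(\mathbf e_j-x)$, so $\|w\|_x\le\sqrt{\mathcal C}\,\|w\|_1$. By Cauchy-Schwarz,

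$$|w^T\nabla^2f(x)w'|\le\mathcal C\|w\|_1\|w'\|_1\qquad(w,w'\in V).$$

Within the affine hull of $\Delta_n$, the gradient is thus $\mathcal C$-Lipschitz on $\Delta_n$ for the $\ell_1$-norm. Apply Nesterov's result with $d(x)=\ln n+\sum_jx_j\ln x_j$, which is $1$-strongly convex in this norm and at most $\ln n$. ∎

The individual functions $\psi_k$ have large second derivatives, so the second assertion is consistent with the accelerated methods of [4, 15]. The constant $\mathcal C_f$ measures only the error of the assembled model. For a single smooth convex function, the proof shows that this error also controls a norm, which permits acceleration. For a maximum of such functions, a bound on $\mathcal C_f$ no longer suffices.

## 5 Summary and outlook

On the standard Frank-Wolfe domains treated here, ASFW with the step-sizes (3) attains the high-dimensional minimax risk for convex abs-smooth functions with a given curvature bound. The factor two between the guarantee of [14] and the classical smooth guarantee is unavoidable, and it comes from models that may err in both directions. The dependence on inexact solves and the floor for convex models are determined as well.

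Our construction needs dimension of order $T^9$, up to a logarithm, and the smallest dimension in which the rate $1/T$ is optimal remains open. The argument also does not cover the Euclidean ball. Finally, it would be interesting to know whether the same minimax risk occurs on every polytope of sufficiently large dimension.

## References

1. J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
2. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
3. J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.* 21, 2020.
4. N. Doikov and Yu. Nesterov. Optimization methods for fully composite problems. arXiv:2103.12632, 2021.
5. Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity* 39, 2017.
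6. J. C. Dunn and S. Harshbarger. Conditional gradient algorithms with open loop step size rules. *J. Math. Anal. Appl.* 62, 1978.
7. A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. *Optim. Methods Softw.* 28, 2013.
8. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
9. D. He, L. Mo and A. L. Wang. Performance estimation for horizon-independent and non-Euclidean algorithm design. arXiv:2612.33445, 2026.
10. M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.
11. T. Kreimeier, S. Pokutta, A. Walther and Z. Woodstock. On a Frank-Wolfe approach for abs-smooth functions. *Optim. Methods Softw.*, 2024.
12. G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
13. Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.
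14. S. H. Tadinada, S. Pokutta and A. Walther. Abs-Smooth Frank-Wolfe method: primal-dual analysis, heavy ball momentum, and inexact oracles. arXiv:2605.19828, 2026.
15. M.-L. Vladarean, N. Doikov, M. Jaggi and N. Flammarion. Linearization algorithms for fully composite optimization. COLT, 2023.
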